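# Distributed Detection by Belief Propagation: Exact Topologies and the Effective Size of Random Sensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ sensors that classify a common event by running belief propagation (BP) over reliable synchronous links. Saligrama, Alanyali and Savas proved that, under a primitivity condition, the sensors agree on the maximizer of a weighted log-likelihood. They left open how close this rule is to the MAP rule in a random planar network. We answer this question for sensors placed uniformly on a torus. When the mean degree $d$ lies between $\log^3N$ and $\exp((\log N)^{1/6})$, the weights concentrate around a single point, and their profile converges to the positive ground state $U$ of $\Delta U-U+U^3=0$. The effective number of sensors behind the decision is then asymptotic, in probability, to $(\int U/8\pi)^2d^2/\log N$. At the connectivity radius proposed in the earlier work this is of order $\log^5N$. For larger degrees it is $\min\{N,d^2\}$ up to logarithmic factors. We also remove the primitivity condition for connected bidirectional networks and identify exactly those on which BP reaches the MAP decision for all observations. On all the others we show that, in exact arithmetic, each sensor can still recover that decision from its own first $4N$ beliefs.

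## 1 Introduction

A large sensor network is useful for detection because it pools many noisy measurements. Without a fusion center the pooling is done by local messages, and a message passing rule may count some measurements far more often than others. The sensors can then agree on a decision that ignores most of their data. In this paper we measure this effect for belief propagation.

Our starting point is the main convergence theorem of Saligrama, Alanyali and Savas [16, Theorem 4.1]. It says that if a certain edge matrix is primitive, BP selects a hypothesis that maximizes a weighted sum of local log-likelihoods. The weights come from a Perron eigenvector and are equal on regular graphs. The authors go on to consider random planar networks whose degrees agree to within a factor $1\pm1/\log N$. They point out that eigenvector perturbation bounds do not settle this case, and they modify either the graph or the algorithm.

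Other related work falls into two groups. The first concerns distributed inference. Weiss [21] analyzed BP on graphs with one loop. Overcounting in loopy networks is examined in [17], and reweighted BP on regular or regularized graphs in [11]. Centralized error exponents are attainable by other algorithms [22].

The second group concerns eigenvectors. The BP weights coincide with the non-backtracking centrality of [13], whose localization in empirical networks is documented in [15]. Localization of adjacency eigenvectors of planar random geometric graphs is studied numerically in [18], and a transition for one-dimensional band graphs is proved in [23]. The closest mathematical precedent is the Anderson operator with white noise potential. Chouk and van Zuijlen [5] expressed its top eigenvalues in the plane through Ladyzhenskaya's inequality, and the variational problem that we meet is theirs. The shape of its eigenfunctions was found in dimension one in [7] and conjectured in dimensions two and three in [8]. To our knowledge the size and shape of the Perron vector have not been determined for the networks of [16].

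Sections 2 and 3 describe the model. Section 4 characterizes the topologies on which BP is exact and states the results for random networks. These are proved in Sections 5 and 6. Section 7 gives a decision rule that corrects BP without changing its messages.

In summary, the theorem of [16] is strengthened in three ways. **(A)** Its weights are determined asymptotically on random toroidal networks with $\log^3N\le d\le\exp((\log N)^{1/6})$. Although these networks are nearly regular, the effective number of sensors is only of order $d^2/\log N$. **(B)** Its sufficient conditions for MAP-consensus are replaced by necessary and sufficient ones, for all connected bidirectional networks and all primitive directed ones. **(C)** In exact arithmetic, unmodified BP messages yield the MAP decision in finite time on every connected bidirectional network with at least two cycles. Throughout, messages are unquantized and are never lost.

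## 2 Setup

Let $V$ be a set of $N$ sensors and let $H_1,\dots,H_M$, $M\ge2$, be hypotheses with prior $\pi_o$. The observations $y_v$ are conditionally independent, with density $f_{i,v}$ under $H_i$. We assume that the log-potentials

$$u^i(v)=\tfrac1N\log\pi_o(H_i)+\log f_{i,v}(y_v)$$

are finite. A MAP estimate maximizes $\sum_vu^i(v)$.

The network is a strongly connected directed graph $G=(V,E)$ without self-loops. It is *bidirectional* if the reverse of each link is a link. In that case we regard it as an undirected graph with adjacency matrix $A$, degrees $d_v$ and $D=\mathrm{diag}(d_v)$.

## 3 Collaborative Framework

We use the logarithmic form of BP from [16] and suppress the hypothesis index. Messages and log-beliefs are given by $x_0=0$ and

$$x_k(v,w)=u(v)+\sum_{(v',v)\in E,\ v'\ne w}x_{k-1}(v',v),\qquad h_k(v)=u(v)+\sum_{(v',v)\in E}x_k(v',v).$$

The belief of $v$ in $H_i$ is proportional to $\exp h^i_k(v)$. Thus $h_k=W_ku$, where $W_k(v,w)$ counts the non-backtracking walks from $w$ to $v$ of length at most $k$.

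Let $B_{ee'}=1$ if link $e$ starts where $e'$ ends and is not its reverse, and let $B_{ee'}=0$ otherwise. If $B$ is primitive, let $\rho>1$ be its spectral radius and $l$ a positive left eigenvector, and define the *weights*

$$\omega_v=\sum_{(v,w)\in E}l_{vw}.$$

Theorem 4.1 of [16] states that all beliefs in $H_i$ tend to zero unless $i$ maximizes $\sum_v\omega_vu^i(v)$. Indeed, by the Perron–Frobenius theorem each row of $W_k$, normalized to sum to one, tends to $\omega/\sum_v\omega_v$.

**Definition 3.1 (Effective size)** The effective number of sensors is

$$N_{\rm eff}=\Big(\sum_v\omega_v\Big)^2\Big/\sum_v\omega_v^2 .$$

The ratio $N_{\rm eff}/N$ is the squared cosine of the angle between the decision boundaries of BP and of the MAP rule.

*Example:* Let two equally likely hypotheses give the observations the laws $\mathcal N(\pm a,1)$, $a>0$. BP decides by the sign of $\sum_v\omega_vy_v$, so its error probability is $P(\mathcal N(0,1)>a\sqrt{N_{\rm eff}})$. For a fusion center the same formula holds with $N$ in place of $N_{\rm eff}$.

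The following identities are of Ihara–Bass type [2]; see also [11, 13].

**Lemma 3.1** *(a) If $G$ is bidirectional then $W_{k+1}=AW_k-(D-I)W_{k-1}$ for $k\ge1$, and*

$$\sum_{k\ge0}W_kz^k=(1+z)\big(I-zA+z^2(D-I)\big)^{-1}.\tag{1}$$

*(b) Let $B$ be primitive. Then $l_{vw}=\omega_w/\rho$ on one-way links and $l_{vw}=(\rho\omega_w-\omega_v)/(\rho^2-1)$ on two-way links. If $G$ is also bidirectional, then*

$$\mathcal H\omega=0,\qquad\text{where }\mathcal H=\rho I+(D-I)/\rho-A.\tag{2}$$

**Proof.** We have $x_{k+1}(w,v)=h_k(w)-x_k(v,w)=h_k(w)-h_{k-1}(v)+x_{k-1}(w,v)$. Summing over the neighbors $w$ of $v$ gives the recursion, and (1) follows from $W_0=I$, $W_1=I+A$. The eigenvector equation reads $\rho l_{vw}=\omega_w-l_{wv}$, with the last term absent on one-way links. Solving it for a link and its reverse gives the formulas in (b). Summing them over $w$ gives (2). □

## 4 Consensus and Convergence

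**Definition 4.1 (Exactness)** A network is *exact* if, for every choice of log-potentials, there is a round after which every maximizer of every belief is a MAP estimate.

Exactness is equivalent to convergence of each normalized row of $W_k$ to the uniform vector. Sufficiency is clear. If a row has a nonuniform limit point $p$, choose $x$ with $\sum_vx_v>0>\sum_vp_vx_v$, and set $u^1=x$ and $u^i=0$ for $i>1$. That sensor then errs infinitely often.

**Theorem 4.1** *(a) A connected bidirectional network is exact if and only if it has at most one cycle, or it is regular and not bipartite.*

*(b) Let $G$ be directed with $B$ primitive, and let $v$ have $a_v$ one-way and $b_v$ two-way outgoing links. Then $G$ is exact if and only if some $t>1$ satisfies $a_v/t+b_v/(t+1)=1$ for all $v$.*

Sufficiency in (a) is essentially contained in [16, 21]. We include its short proof.

**Proof.** (a) On a tree $W_k=\mathbf 1\mathbf 1^T$ for large $k$. If there is a single cycle, of length $\ell$, two sensors are joined by one non-backtracking walk for each integer winding number. Every entry of $W_k$ is then $2k/\ell+O(1)$. Both kinds of network are exact.

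Now let $G$ have at least two cycles. A connected graph of minimum degree at least two that is not a cycle has an irreducible matrix $B$ [9]. This applies to the graph left after repeatedly deleting leaves. Its matrix has all row sums at least one and some at least two, so its spectral radius exceeds one. Hence the mean entry $w_k$ of $W_k$ grows exponentially.

If $G$ is exact, the symmetry of $W_k$ gives $W_k=w_k(\mathbf 1\mathbf 1^T+o(1))$. Lemma 3.1(a) then gives, for every $v$,

$$w_{k+1}=d_vw_k-(d_v-1)w_{k-1}+o(w_k).$$

Two different degrees would force $w_k-w_{k-1}=o(w_k)$, contradicting exponential growth. So $G$ is regular.

Finally let $G$ be regular of degree $q+1\ge3$. On an eigenvector of $A$ with eigenvalue $t$, the matrix $W_k$ acts by the $k$th coefficient of $(1+z)/(1-tz+qz^2)$. This coefficient is asymptotic to $q^k(q+1)/(q-1)$ for $t=q+1$. It equals $(-q)^k$ for $t=-q-1$, and it is $o(q^k)$ for $|t|<q+1$. Thus $G$ is exact precisely when $-q-1$ is not an eigenvalue, that is, when $G$ is not bipartite.

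(b) Exactness means that $\omega$ is constant. If $\omega=\mathbf 1$, Lemma 3.1(b) gives the condition with $t=\rho$. Conversely, given $t$, put $l=1/t$ on one-way links and $l=1/(t+1)$ on two-way links. This is a positive left eigenvector with eigenvalue $t$, hence the Perron vector, and it gives $\omega=\mathbf 1$. □

### 4.1 Random Graphs

Place the sensors at independent uniform points $X_v$ of the unit torus, and link two sensors when their distance is at most $R\le1/4$. Write

$$d=\pi R^2N,\qquad\Lambda=\log N.$$

This is the model of [16, Section 4.1], with its periodic boundary read as a torus. The radius chosen there gives $d=4\pi\Lambda^3$. We write w.h.p. for "with probability tending to one", and $c,C$ denote positive absolute constants. For $d\ge\Lambda^3$ the matrix $B$ is primitive w.h.p., as shown in Section 5.

Let $U$ be the unique positive, radial, decaying solution of $\Delta U-U+U^3=0$ on $\mathbf R^2$ [10]. It decays exponentially. Put $\mu=\int U^2$. Our main result is the following.

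**Theorem 4.2** *Suppose $\Lambda^3\le d\le\exp(\Lambda^{1/6})$, and let $\beta=8\pi\sqrt{N\Lambda/\mu}\,/d$. There is a random point $x_N$ of the torus such that, in probability,*

$$\sum_v\left|\frac{\omega_v}{\sum_w\omega_w}-\frac{U(\beta|X_v-x_N|)}{\sum_wU(\beta|X_w-x_N|)}\right|\to0
\qquad\text{and}\qquad
\frac{N_{\rm eff}\log N}{d^2}\to\Big(\frac1{8\pi}\int_{\mathbf R^2}U\Big)^2 .$$

**Theorem 4.3** *For all $d\ge\Lambda^3$ with $R\le1/4$, w.h.p.*

$$c\min\{N,\ d^2/\Lambda^3\}\le N_{\rm eff}\le\min\{N,\ Cd^2\Lambda^{3/2}\}.$$

*If $d^2/(N\Lambda^3)\to\infty$, then $N_{\rm eff}/N\to1$ in probability.*

Theorem 4.2 and the Gaussian tail estimate give the following.

**Corollary 4.1** *In the example of Section 3, fix $a$ and take $d=4\pi\log^3N$. W.h.p. over the layout, the error probability of BP is*

$$\exp\Big(-(1+o(1))\,\tfrac{a^2}{8}\big(\textstyle\int U\big)^2\log^5N\Big),$$

*whereas that of the MAP rule is $\exp(-(1+o(1))a^2N/2)$.*

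## 5 Localization of the Weights

### 5.1 Energy Estimates

In this subsection $d\ge\Lambda^3/2$ suffices. A *cell of level $j$* is a dyadic square of side $2^{-j}$. Put

$$n_j=N4^{-j},\qquad\delta_j=d^2/n_j .$$

Define $J$ by $R/8<2^{-J}\le R/4$, so that $n_J\asymp\delta_J\asymp d$. For $f\in\mathbf R^V$, the vector $P_jf$ replaces $f_v$ by the mean of $f$ over the sensors in the level-$j$ cell of $v$. We use the Euclidean inner product and norm on $\mathbf R^V$. Products of vectors are entrywise, and a function on the torus is identified with its values at the sensors.

Let $\xi_v=d_v-d$, let $\lambda$ be the top eigenvalue of $A$, and let

$$\mathcal E(f)=\sum_{\text{edges }\{u,v\}}(f_u-f_v)^2=\langle\xi,f^2\rangle+\langle f,(d-A)f\rangle.\tag{3}$$

Let $\zeta(x)=\#\{v:|X_v-x|\le R\}-d$. For a cell $Q$, write $\zeta_Q$ for the Lebesgue mean of $\zeta$ on $Q$ and $\xi_Q$ for the mean of $\xi$ over the sensors in $Q$.

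**Lemma 5.1** *W.h.p. the layout is* typical, *meaning that:*

*(a) $\|\xi\|_\infty\le C\sqrt{d\Lambda}$;*

*(b) each cell of a level $j$ with $n_j\ge\Lambda$ holds $n_j+O(\sqrt{n_j\Lambda})$ sensors;*

*(c) each cell of level $j\le J$ satisfies $|\xi_Q|\le C\sqrt{\delta_j\Lambda}$ and $|\xi_Q-\zeta_Q|\le C\Lambda\sqrt{d/n_j}$.*

The proof is in the appendix. In a typical layout the level-$J$ cells are large cliques, and cells that share a side are completely joined. So $B$ is irreducible by the criterion quoted from [9]. It is primitive because there are cycles of lengths 3 and 4. Its row sums show that $\rho\sim d$. By (2), for every vector $w$,

$$\langle w\omega,\mathcal Hw\omega\rangle=\sum_{\text{edges }\{u,v\}}\omega_u\omega_v(w_u-w_v)^2.\tag{4}$$

In particular $\mathcal H$ is positive semidefinite. Set $L=\Lambda\log^2d+\sqrt{\delta_0\Lambda}$, which is $o(d)$.

**Lemma 5.2** *In a typical layout, for all $f$ and $i\le j\le J$,*

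$$\|f-P_jf\|^2\le C\mathcal E(f)/\delta_j,\qquad\|P_jf\|_\infty\le Cn_i^{-1/2}\|f\|+C(j-i)\sqrt{\mathcal E(f)}/d,\tag{5}$$

$$|\langle\xi,f^2\rangle|\le\tfrac12\mathcal E(f)+CL\|f\|^2,\tag{6}$$

$$\langle f,\mathcal Hf\rangle\ge\tfrac12\langle f,(\lambda-A)f\rangle-C(L/d)\|f\|^2.\tag{7}$$

*The bounds (5) also hold with all sums restricted to one cell of level $i$. Moreover $\mathcal E(\omega)\le CL\|\omega\|^2$.*

**Proof.** Write $f_j=P_jf$. Since level-$J$ cells are cliques of size $\asymp d$, we have $\|f-f_J\|^2\le C\mathcal E(f)/d$. By Jensen's inequality, the squared difference of the means on two adjacent level-$J$ cells is at most $Cd^{-2}$ times the energy of the edges between them. The Poincaré inequality for a square grid of side $2^{J-j}$ has constant $C4^{J-j}$, so $\|f_J-f_j\|^2\le C4^{J-j}\mathcal E(f)/d$. This proves the first bound in (5). A vector $g$ that is constant on level-$j$ cells has $\|g\|_\infty\le Cn_j^{-1/2}\|g\|$. Applying this to $f_i$ and to each difference $f_{j'}-f_{j'-1}$ gives the second bound. Only edges inside level-$i$ cells were used.

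Let $i_0$ be the least level with $\delta_{i_0}\ge1$, so that $J-i_0\le C\log d$. For any $i\le J$,

$$\langle\xi,f^2\rangle=\langle P_i\xi,f_i^2\rangle+\sum_{j=i+1}^J\langle P_j\xi,f_j^2-f_{j-1}^2\rangle+\langle\xi,f^2-f_J^2\rangle.\tag{8}$$

Take $i=i_0$. The first term has modulus at most $CL\|f\|^2$. By Lemma 5.1 and (5), each other term has modulus at most $C\sqrt{\delta_j\Lambda}\,\|f\|\sqrt{\mathcal E(f)/\delta_j}$, with $j=J$ for the last. These add up to at most $C\log d\,\|f\|\sqrt{\Lambda\mathcal E(f)}$, which gives (6).

With $f=\mathbf 1$, (3) and (6) give $\lambda\ge d-CL$. For general $f$ they then give

$$\mathcal E(f)\le2\langle f,(\lambda-A)f\rangle+CL\|f\|^2,\qquad|\langle\xi,f^2\rangle|\le\langle f,(\lambda-A)f\rangle+CL\|f\|^2.\tag{9}$$

Now $\mathcal H=(\lambda-A)+\mathrm{diag}(\xi)/\rho+\kappa I$ for a scalar $\kappa$. Testing $\mathcal H\succeq0$ on the top eigenvector of $A$ shows that $\kappa\ge-CL/d$, and (7) follows from (9). The last assertion follows from (2), (7) and (9). □

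### 5.2 A Single Dominant Region

Assume in this subsection that $4d^2\Lambda^{3/2}\le N$. Let $j\ge1$ be the largest level with $\delta_j\le\Lambda^{-3/2}$, and put $\delta=\delta_j$ and $s=2^{-j}$. Then

$$dR^2/s^2\asymp\delta\asymp\Lambda^{-3/2},\qquad\theta:=L\log^2d/d=o(\delta).$$

For a region $Q$, let $\lambda_Q$ be the top adjacency eigenvalue of the graph induced on its sensors. Given a constant $b$, a level-$j$ cell $Q$ *leads* if $\lambda_Q\ge\lambda_{Q'}+b\delta$ for every other level-$j$ cell $Q'$. The next proof perturbs the layout slightly, in the spirit of [4].

**Lemma 5.3** *For each fixed $b\ge1$, w.h.p. some cell leads.*

**Proof.** Let $m=\lceil C_1bd\rceil=o(N)$, with $C_1$ large. Place $N-m$ sensors uniformly and choose a cell $Q^*$ that maximizes $\lambda_Q$. Add $m$ sensors uniformly in $Q^*$ and permute all labels at random. We show first that $Q^*$ leads w.h.p. in this experiment.

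We may assume that the first $N-m$ sensors form a typical layout. In this paragraph $d$ refers to that layout, which changes it by a factor $1+o(1)$. A product of sines vanishing on the boundary of $Q^*$, extended by zero, has $\mathcal E(f)\le C\delta\|f\|^2$. By (3) and (6), $\lambda_{Q^*}\ge d-CL$. The same two relations show that a nonnegative unit top eigenvector $\psi$ of $Q^*$, extended by zero, has $\mathcal E(\psi)\le CL$. By (5) with $i=i_0$, the sum of $\psi_v^2$ over any level-$J$ cell is at most

$$2\|\psi-P_J\psi\|^2+Cd\|P_J\psi\|_\infty^2\le C\theta.$$

Let $S(y)$ be the sum of $\psi_v$ over the sensors within distance $R$ of $y$. By Cauchy–Schwarz, $S(y)^2\le Cd\theta$. The discs of radius $R$ about two linked sensors of $Q^*$ share an area at least $cR^2$ inside $Q^*$. Hence, for $y$ uniform in $Q^*$,

$$\mathbb E\,S(y)^2\ge cR^2s^{-2}\langle\psi,A\psi\rangle\ge c\delta.$$

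By Chebyshev's inequality, the added points satisfy $\sum_kS(y_k)^2\ge cm\delta/2$ with probability $1-O(\theta/\delta)$. Applying the enlarged adjacency matrix of $Q^*$ to $\psi$ shows that its top eigenvalue is at least $(\lambda_{Q^*}^2+\sum_kS(y_k)^2)^{1/2}$. Since $\lambda_{Q^*}\le2d$, this exceeds $\lambda_{Q^*}+b\delta$ for large $C_1$. The other cells are unchanged, so $Q^*$ leads.

It remains to compare with the uniform law $P$. Let $P_Q$ be the law obtained when the $m$ sensors are added to a fixed cell $Q$. If $n(Q)$ is the final number of sensors in $Q$, then

$$\frac{dP_Q}{dP}=s^{-2m}\binom{n(Q)}m\Big/\binom Nm\le\big(n(Q)/n_j\big)^m.$$

Let $\mathcal F$ be the event that every cell has at most $n_j+C\sqrt{n_j\Lambda}+m$ sensors. It holds w.h.p. in the experiment. On $\mathcal F$ the density is at most $\exp(O(\sqrt{\delta\Lambda}+\delta))=1+o(1)$. At most one cell leads, so

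$$1-o(1)\le\sum_QP_Q(Q\text{ leads},\ \mathcal F)\le(1+o(1))\,P(\text{some cell leads}).\qquad\square$$

We convert this gap into decay with the IMS localization formula [6] and an exponential weight as in [1].

**Lemma 5.4** *W.h.p. there is a point $x_0$ such that $\sum_ve^{2|X_v-x_0|/s}\omega_v^2\le C\|\omega\|^2$.*

**Proof.** Translate the level-$j$ grid by $(ts/5,ts/5)$ for $t=0,\dots,4$. By translation invariance and Lemma 5.3, w.h.p. each of the five grids has a leading cell.

Call a square *small* if it has side $s/16$ and corners in $(s/32)\mathbf Z^2$. A small square is cut by at most two of the five grids, so any two small squares are uncut in a common grid. Let $S^*$ be a small square with the largest $\lambda_S$, and let $x_0$ be its center. Suppose a small square $S$ contains a point farther than $3s$ from $x_0$. Then $S$ and $S^*$ lie in different cells of some grid, and one of these cells does not lead. Hence $\lambda_S=\min(\lambda_S,\lambda_{S^*})\le\lambda-b\delta$.

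Let $\varphi_S$ be the product of two sine half-waves on $S$, extended by zero. Then $\sum_S\varphi_S^2=1$, and

$$\langle f,Af\rangle=\sum_S\langle\varphi_Sf,A\varphi_Sf\rangle+\sum_{\text{edges }\{u,v\}}f_uf_v\sum_S\big(\varphi_S(X_u)-\varphi_S(X_v)\big)^2.$$

The last term is at most $Cd(R/s)^2\|f\|^2\le C\delta\|f\|^2$. If $f$ vanishes within distance $3s$ of $x_0$ and $b$ is large, (7) therefore gives $\langle f,\mathcal Hf\rangle\ge b\delta\|f\|^2/4$.

Take $f=w\omega$ with $w(x)=\exp((|x-x_0|/s-3)_+)-1$. On each edge, $(w_u-w_v)^2\le C(R/s)^2(1+w_u)(1+w_v)$. By (4),

$$b\|w\omega\|^2\le C\|(1+w)\omega\|^2.$$

For a large absolute constant $b$ this yields $\|(1+w)\omega\|\le2\|\omega\|$. □

**Proof of Theorem 4.3.** The upper bound is trivial unless $4d^2\Lambda^{3/2}\le N$. In that case Lemma 5.4, Cauchy–Schwarz and Lemma 5.1(b) give

$$N_{\rm eff}\le C\sum_ve^{-2|X_v-x_0|/s}\le CNs^2\le Cd^2\Lambda^{3/2}.$$

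For the lower bound let $j$ be the least level with $\delta_j\ge C_2L$, with $C_2$ large. Since $L=o(d)$ we have $j\le J$. Lemma 5.2 gives

$$\tfrac12\|\omega\|^2\le\|P_j\omega\|^2\le C\Big(\sum_v\omega_v\Big)^2\Big/n_j.$$

So $N_{\rm eff}\ge c\min\{N,d^2/L\}$, and the bound follows from $L\le2\max\{\Lambda^3,\delta_0\}$. Finally, $1-N_{\rm eff}/N=\|\omega-P_0\omega\|^2/\|\omega\|^2\le CL/\delta_0$, which tends to zero when $\delta_0/\Lambda^3\to\infty$. □

## 6 Exact Asymptotics

From now on $\Lambda^3\le d\le\exp(\Lambda^{1/6})$. We dilate the torus so that the mean number of sensors per unit area is

$$n=d^2/\Lambda.$$

The link radius becomes $r$, where $\pi r^2=\Lambda/d$, and the length $s$ of Section 5.2 becomes $\asymp\Lambda^{5/4}$. Cells keep their levels, and a level-$j$ cell has area $|Q|=n_j/n$. Let $i$ be the level with $n\le n_i<4n$. Then $\delta_i\asymp\Lambda$ and $4^{J-i}\asymp d/\Lambda$.

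We also use *fine cells*, of a level with $n_j\asymp\Lambda^2$. Their diameter is $O(r\Lambda^{-1/2})$, and each holds $n|Q|(1+O(\Lambda^{-1/2}))$ sensors. We write $\|\cdot\|_{L^p}$ for Lebesgue norms, and $\nu$ for the uniform probability density on the disc of radius $r$.

### 6.1 Degree Fluctuations

**Lemma 6.1** *W.h.p. the following hold.*

*(a) For every $j\in[i,J]$ and every family $\mathcal S$ of $m\le4^{J-i}$ level-$j$ cells lying in one disc of radius $2\Lambda^2$,*

$$\sum_{Q\in\mathcal S}|Q|(\xi_Q/\Lambda)^2\le2+o(1)+Cm\log d/\Lambda.$$

*(b) Every level-$i$ cell $Q$ satisfies $\sum_{X_v\in Q}\xi_v^2\le Cnd\log d$.*

**Proof.** (a) Let $\phi$ be constant on each cell of $\mathcal S$ and zero elsewhere, with $\|\phi\|_{L^2}=1$. Then

$$\frac1\Lambda\int\phi\zeta=\frac1d\sum_v\big(\nu*\phi(X_v)-\mathbb E\,\nu*\phi(X_v)\big).\tag{10}$$

The variance is at most $n/d^2=1/\Lambda$. Each summand, with its factor $1/d$, is bounded by $2\|\nu\|_{L^2}/d=2/\sqrt{d\Lambda}$. Take $t=\Lambda+C_3m\log d$, which is $o(d)$. By Bernstein's inequality, (10) is at most $(1+o(1))\sqrt{2t/\Lambda}$ except with probability $e^{-t}$.

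There are at most $Nd^{Cm}$ families of size $m$, and the unit sphere of functions $\phi$ has a $\Lambda^{-1}$-net of size at most $(3\Lambda)^m$. For large $C_3$, a union bound proves the claim with $\zeta_Q$ in place of $\xi_Q$. By Lemma 5.1(c),

$$\sum_{Q\in\mathcal S}|Q|\big((\xi_Q-\zeta_Q)/\Lambda\big)^2\le Cmd/n\le Cm/\Lambda^2.$$

Now use $(x+y)^2\le(1+\Lambda^{-1})x^2+2\Lambda y^2$.

(b) Fix $Q$, a set of $m=\lceil\Lambda\rceil$ labels, and $m$ signs. Condition on the positions of these sensors, assumed to lie in $Q$ and to be pairwise more than $2r$ apart. Their signed sum $\sum\pm\xi_v$ is, up to $O(1)$, a centered sum of bounded independent terms with variance at most $md$. It exceeds $C_4m\sqrt{d\log d}$ with probability at most $\exp(-cC_4^2m\log d)$.

The chosen sensors all fall in $Q$ with probability $(n_i/N)^m$. The union over cells, labels and signs therefore costs a factor of at most $N(2n_i)^m\le d^{Cm}$. For large $C_4$, w.h.p. the sensors of each $Q$ with $|\xi_v|>C_4\sqrt{d\log d}$ are thus covered by $m$ discs of radius $2r$. There are at most $C\Lambda d$ of them. By Lemma 5.1(a) they contribute at most $C\Lambda^2d^2\le Cnd$. □

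Define $[f]^2=\|f\|^2+\mathcal E(f)/\Lambda$.

**Lemma 6.2** *W.h.p., for all $f$ and $1\le K\le J-i$,*

$$|\langle\xi-P_{i+K}\xi,f^2\rangle|\le(CK2^{-K}+o(1))\,\Lambda[f]^2,\tag{11}$$

*and every $Z$ that is constant on cells of level $i+K$ satisfies*

$$|\langle Z,f^2\rangle|\le C\|Z\|_{L^2}[f]^2.\tag{12}$$

**Proof.** It suffices to work inside one level-$i$ cell and then sum over cells. For $j=i+k$ with $k\ge1$, (5) gives $\|f-f_{j-1}\|\le C2^{-k}[f]$ and $\|f_j\|_\infty\le Cn^{-1/2}k[f]$. Hence

$$\|f_j^2-f_{j-1}^2\|\le Cn^{-1/2}k2^{-k}[f]^2.\tag{13}$$

Together with $\|f_i^2\|\le Cn^{-1/2}\|f\|^2$, this gives $\|f_j^2\|\le Cn^{-1/2}[f]^2$. For $j=i+K$ we have

$$\langle Z,f^2\rangle=\langle Z,f_j^2\rangle+\langle Z,(f-f_j)^2\rangle.\tag{14}$$

Since $\|Z\|\le C\sqrt n\|Z\|_{L^2}$ and $\|Z\|_\infty\le2^K\|Z\|_{L^2}$, (12) follows.

For (11), use (8) starting at level $i+K$. Lemma 5.1(c) gives $\|P_{i+K}\xi\|_\infty\le C2^K\Lambda$. So by (14) the first term of (8) differs from $\langle P_{i+K}\xi,f^2\rangle$ by at most $C2^{-K}\Lambda[f]^2$.

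Lemma 6.1(a) with $m=4^k$ gives $\|P_{i+k}\xi\|\le C\sqrt n\,\Lambda(1+2^k\sqrt{\log d/\Lambda})$. By (13), the middle terms of (8) total at most

$$C\big(K2^{-K}+\Lambda^{-1/2}\log^{5/2}d\big)\Lambda[f]^2,$$

and $\log^{5/2}d\le\Lambda^{5/12}$. By Lemma 6.1(b), the last term has modulus at most

$$2\|\xi\|\,\|f_J\|_\infty\|f-f_J\|+\|\xi\|_\infty\|f-f_J\|^2\le C\big(\sqrt\Lambda\log^{3/2}d+\Lambda\sqrt{\Lambda/d}\big)[f]^2=o(\Lambda)[f]^2.\qquad\square$$

Now fix $K$ with $2^K\asymp\Lambda^{1/10}$. On each cell $Q$ of level $i+K$, let $Z=\xi_Q/\Lambda$ if $|\xi_Q|/\Lambda>\Lambda^{-1/10}$, and let $Z=0$ otherwise. A disc of radius $2\Lambda^2$ contains fewer than $\lceil3\cdot4^K\Lambda^{1/5}\rceil=O(\Lambda^{2/5})$ cells with $Z\ne0$, since that many would violate Lemma 6.1(a). Applying the same lemma to these cells, and using (11), we obtain

$$\int_\Omega Z^2\le2+o(1),\qquad\|Z\|_\infty\le C\Lambda^{1/10},\qquad|\langle\xi-\Lambda Z,f^2\rangle|\le o(\Lambda)[f]^2\tag{15}$$

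for every disc $\Omega$ of radius $\Lambda^2$ and every $f$.

### 6.2 The Limiting Profile

We use two classical facts. The first is the sharp Ladyzhenskaya inequality [20]:

$$\|F\|_{L^4}^4\le(2/\mu)\|\nabla F\|_{L^2}^2\|F\|_{L^2}^2,\qquad F\in H^1(\mathbf R^2).\tag{16}$$

Equality holds for $U$, and $\|\nabla U\|^2_{L^2}=\mu$. The second is compactness of optimizing sequences [12, 20], combined with uniqueness [10]. If $F_k\ge0$, $\|F_k\|_{L^2}\to1$, $\|\nabla F_k\|_{L^2}\to g>0$ and $\|F_k\|_{L^4}^4\to2g^2/\mu$, then suitable translates of $F_k$ converge in $H^1$ to $g\mu^{-1/2}U(gx)$.

For $\|F\|_{L^2}=1$ and $g=\|\nabla F\|_{L^2}$, (16) gives

$$\sqrt2\,\|F\|_{L^4}^2-\frac{g^2}{8\pi}\le\frac{2g}{\sqrt\mu}-\frac{g^2}{8\pi}\le\chi:=\frac{8\pi}\mu.\tag{17}$$

The second inequality is tight only at $g_*=8\pi/\sqrt\mu$. Both are tight for $F_*(x)=g_*\mu^{-1/2}U(g_*x)$.

**Lemma 6.3** *W.h.p. $\lambda\ge d+(\chi-o(1))\Lambda$.*

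**Proof.** Fix a smooth compactly supported $\Phi$ with $\|\Phi\|_{L^2}=1$. For a corner $a$ of a level-$i$ cell, let $f_v=\Phi(X_v-a)$. Summation over fine cells gives, uniformly in $a$,

$$\|f\|^2\sim n,\qquad\mathcal E(f)\sim\frac{n^2}2\cdot\frac{\pi r^4}4\|\nabla\Phi\|_{L^2}^2=\frac{n\Lambda}{8\pi}\|\nabla\Phi\|_{L^2}^2.$$

Let $\phi_a$ be the average of $\Phi(\cdot-a)^2$ on cells of level $i+K$. By (11), Lemma 5.1(c) and the fine cell counts,

$$\langle\xi,f^2\rangle=n\Lambda(Y_a+o(1)),$$

where $Y_a$ is the statistic (10) for $\phi_a$.

The function $\nu*\phi_a$ is nonnegative and bounded, has bounded support, and has $L^2$ norm tending to $\sigma=\|\Phi\|_{L^4}^2$. Couple the layout with a Poisson process of mean size $N-N^{2/3}$, so that w.h.p. the layout contains it. Then $Y_a\ge Y'_a-o(1)$, where $Y'_a$ is the corresponding centered Poisson statistic. For each fixed real $t$,

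$$\log\mathbb E\,e^{t\Lambda Y'_a}=(1-N^{-1/3})\,n\int\Big(e^{t\Lambda\,\nu*\phi_a/d}-1-t\Lambda\,\nu*\phi_a/d\Big)=\Lambda\big(t^2\sigma^2/2+o(1)\big).$$

By the Gärtner–Ellis theorem, $P(Y'_a>y\sigma)=N^{-y^2/2+o(1)}$ for fixed $y>0$. There are $N^{1-o(1)}$ choices of $a$ with disjoint supports, and their statistics are independent. So for each $y<\sqrt2$, w.h.p. some $a$ has $Y'_a>y\sigma$. By (3),

$$\frac{\lambda-d}\Lambda\ge y\|\Phi\|_{L^4}^2-\frac{\|\nabla\Phi\|_{L^2}^2}{8\pi}-o(1).$$

Let $y\uparrow\sqrt2$ and let $\Phi$ approach $F_*$ in $H^1$. □

**Proof of Theorem 4.2.** The conclusions of the preceding lemmas hold together w.h.p. We argue along an arbitrary sequence of layouts that satisfy them. Normalize $\|\omega\|^2=n$, and let $\Omega$ be the disc of radius $\Lambda^2$ about the point $x_0$ of Lemma 5.4. Since $s\asymp\Lambda^{5/4}$, that lemma and Cauchy–Schwarz give

$$\sum_{|X_v-x_0|>\Lambda^2/4}(\omega_v^2+\omega_v)\le ne^{-c\Lambda^{3/4}}.\tag{18}$$

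*Step 1: an energy inequality.* By (2), (3), (7) and Lemma 6.3,

$$\langle\xi,\omega^2\rangle-\mathcal E(\omega)\ge(\chi-o(1))n\Lambda.$$

Inequality (11), used with a large constant in place of $K$, gives $\langle\xi,\omega^2\rangle\le\mathcal E(\omega)/2+Cn\Lambda$. So $\mathcal E(\omega)\le Cn\Lambda$, and (15) yields

$$\frac{\langle Z,\omega^2\rangle}n-\frac{\mathcal E(\omega)}{n\Lambda}\ge\chi-o(1).\tag{19}$$

*Step 2: interpolation.* Let $F_0$ equal, on each fine cell, the mean of $\omega$ there. Let $r'\sim r$ be $r$ minus twice the diameter of a fine cell. Two fine cells at distance at most $r'$ are completely joined, so Jensen's inequality gives

$$\iint_{|x-y|\le r'}(F_0(x)-F_0(y))^2\,dx\,dy\le(2+o(1))\mathcal E(\omega)/n^2.$$

Following [3], let $F$ be the convolution of $F_0$ with $\frac2{\pi r'^2}(1-|x|^2/r'^2)_+$. Then

$$\nabla F(x)=\frac4{\pi r'^4}\int_{|y|\le r'}y\,\big(F_0(x+y)-F_0(x)\big)\,dy.$$

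For a unit vector $e$ we have $\int_{|y|\le r'}(y\cdot e)^2dy=\pi r'^4/4$. Cauchy–Schwarz and Jensen's inequality therefore give

$$\|\nabla F\|_{L^2}^2\le(8\pi+o(1))\frac{\mathcal E(\omega)}{n\Lambda},\qquad\|F-F_0\|_{L^2}^2\le C\Lambda/d.$$

By (5), also $\sum_v(\omega_v-F_0(X_v))^2\le Cn\Lambda/d$. With the fine cell counts and $\|Z\|_\infty\le C\Lambda^{1/10}$, these bounds imply $\int F^2\to1$ and $\langle Z,\omega^2\rangle/n=\int ZF^2+o(1)$.

*Step 3: identification of the limit.* Let $0\le\vartheta\le1$ be $O(\Lambda^{-2})$-Lipschitz, equal to one within $\Lambda^2/2$ of $x_0$ and zero beyond $3\Lambda^2/4$. Regard $\tilde F=\vartheta F$ as a function on $\mathbf R^2$. It is bounded in $H^1$, and $\|\tilde F\|_{L^2}\to1$ by (18). By (18), (19) and (15),

$$\chi-o(1)\le\int_\Omega Z\tilde F^2-\frac{\|\nabla\tilde F\|_{L^2}^2}{8\pi}\le\sqrt2\,\|\tilde F\|_{L^4}^2-\frac{\|\nabla\tilde F\|_{L^2}^2}{8\pi}+o(1).$$

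Thus both inequalities of (17) are asymptotically tight. By the compactness statement there are points $x_N$ such that, with $x_N$ as origin, $\tilde F\to F_*$ in $H^1$, and hence in $L^4$. The Cauchy–Schwarz step in the last display is asymptotically tight as well, so

$$Z\mathbf 1_\Omega\to\sqrt2\,F_*^2/\|F_*\|_{L^4}^2\quad\text{in }L^2.\tag{20}$$

By (18), $|x_N-x_0|\le\Lambda^2/3$. Step 2 now gives, for each fixed $T$,

$$\frac1n\sum_{|X_v|\le T}|\omega_v-F_*(X_v)|\to0.\tag{21}$$

*Step 4: the tails.* Choose a large constant $T_0$. Let $f$ be supported where $\vartheta>0$ and $|x|\ge T_0$. By (20), the $L^2$ norm of $Z$ on the cells meeting this set is as small as we wish. Then (12) and (15) give $\langle\xi,f^2\rangle\le\min\{1,\chi/4\}\Lambda[f]^2$. By (3), Lemma 6.3 and (7),

$$\langle f,\mathcal Hf\rangle\ge c\Lambda\|f\|^2.$$

Apply this to $f=w\omega$, where $w=\tau^2\vartheta$ and $\tau(x)=(|x|-T_0)_+$. On edges that meet the support of $w$ we have $(w_u-w_v)^2\le Cr^2(1+\tau_v^2)$ and $\tau_v\le C\Lambda^2$. Also $\tau^2=w$ where $\vartheta=1$, and (18) controls the remaining sensors. Since $dr^2\asymp\Lambda$, (4) gives

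$$\|w\omega\|^2\le C\big(\|\omega\|^2+\|\omega\|\,\|w\omega\|\big).$$

Hence $\|w\omega\|\le C\sqrt n$. For $T\ge2T_0$, Cauchy–Schwarz and (18) give

$$\sum_{|X_v|>T}\omega_v\le\|w\omega\|\Big(\sum_{|X_v|>T}\tau_v^{-4}\Big)^{1/2}+o(n)\le Cn/T+o(n).$$

Together with (21) and the exponential decay of $F_*$, this proves $n^{-1}\sum_v|\omega_v-F_*(X_v)|\to0$. By the fine cell counts,

$$\frac1n\sum_vF_*(X_v)\to\int F_*=\frac1{8\pi}\int U.$$

Since $\|\omega\|^2=n$, we get $N_{\rm eff}/n\to(\int U/8\pi)^2$. Undoing the dilation replaces $g_*$ by $g_*\sqrt{N/n}=\beta$, which gives the stated profile. □

## 7 A Modified Decision Rule

Although the limiting beliefs can ignore most sensors, the sequence of beliefs retains the MAP decision. Extrapolating a linear iteration to obtain finite-time consensus is due to [19], and the derivative computed below is familiar from graph zeta functions [14]. Here we apply them to the divergent BP sequence.

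**Theorem 7.1** *Let $G$ be connected and bidirectional, with $m>N$ undirected edges. For each sensor $v$ and hypothesis $H_i$, the series $\sum_k(h^i_k(v)-h^1_k(v))z^k$ is a rational function $\Gamma_{i,v}(z)$, and*

$$\lim_{z\to1}(1-z)\Gamma_{i,v}(z)=\frac1{N-m}\sum_w\big(u^i(w)-u^1(w)\big).$$

*The hypotheses that minimize this limit are the MAP estimates. In exact arithmetic, sensor $v$ can output them at every round $k\ge4N-1$ from its own beliefs alone, without knowing $N$ or $m$.*

**Proof.** At $z=1$ the symmetric matrix $I-zA+z^2(D-I)$ is the Laplacian, whose kernel is spanned by $\mathbf 1$. The eigenvalue that vanishes there has derivative

$$\mathbf 1^T(2D-2I-A)\mathbf 1/N=2(m-N)/N,$$

and the other eigenvalues stay away from zero. By (1), the rational function $(1-z)\sum_kW_kz^k$ therefore tends to $\mathbf 1\mathbf 1^T/(N-m)$ as $z\to1$. This gives the limit, and $N-m<0$ gives the decision rule.

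By (1), $\Gamma_{i,v}=p/q$ with $\deg p<2N$, $\deg q\le2N$ and $q(0)=1$. Its coefficients are logarithms of ratios of beliefs of $v$. At round $k$ the sensor sets $N'=\lfloor(k+1)/4\rfloor$. It solves the linear equations for a fraction $\hat p/\hat q$, with $\deg\hat p<2N'$, $\deg\hat q\le2N'$ and $\hat q(0)=1$, that matches the first $4N'$ coefficients. If $N'\ge N$ a solution exists. For any solution, $p\hat q-\hat pq$ has degree below $4N'$ and is divisible by $z^{4N'}$, so $\hat p/\hat q=\Gamma_{i,v}$. □

The connected networks with $m\le N$ have at most one cycle and are already exact by Theorem 4.1.

## 8 Conclusion

We have studied which measurements determine the consensus of belief propagation. Among connected bidirectional networks, BP is exact only on graphs with at most one cycle and on regular non-bipartite graphs. Approximate regularity does not give approximate exactness. On random toroidal networks with $\log^3N\le d\le\exp((\log N)^{1/6})$, the decision rests on a single cluster of effective size $(1+o(1))(\int U/8\pi)^2d^2/\log N$. For larger degrees our general bounds on the effective size differ by logarithmic factors. Closing that gap, and treating quantized or lost BP messages, are not addressed here.

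## 9 Appendix

### Proof of Lemma 5.1

Parts (a) and (b) follow from Bernstein's inequality for binomial variables and a union bound over $O(N)$ sensors and cells.

For (c), fix a cell $Q$ of level $j\le J$ in the unit torus. Let $\alpha(y)$ be the area of the part of $Q$ within distance $R$ of $y$. Then

$$n_j\zeta_Q=N\sum_u\big(\alpha(X_u)-\pi R^2|Q|\big).$$

The function $N\alpha$ is at most $d$ and vanishes outside a set of area $C|Q|$. Bernstein's inequality gives $|\zeta_Q|\le Cd\sqrt{\Lambda/n_j}$ except with probability $N^{-10}$.

To compare $\xi_Q$ with $\zeta_Q$, put

$$\gamma(x,y)=\mathbf 1_Q(x)\big(\mathbf 1\{|x-y|\le R\}-\pi R^2\big)-\big(\alpha(y)-\pi R^2|Q|\big).$$

If $Q$ holds $n(Q)$ sensors, then

$$\Sigma:=\sum_{v\ne u}\gamma(X_v,X_u)=n(Q)(\xi_Q+\pi R^2)-(1-1/N)\,n_j\zeta_Q.\tag{22}$$

We bound $\Sigma$ by the standard decoupling device. It equals four times the average, over all subsets $S\subseteq V$, of $\Sigma_S=\sum_{v\in S,\,u\notin S}\gamma(X_v,X_u)$. For fixed $S$,

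$$\Sigma_S=\sum_{u\notin S}\Big(\eta(X_u)-\int\eta\Big),\qquad\eta(y)=\#\{v\in S:X_v\in Q,\ |X_v-y|\le R\}-|S|\alpha(y).$$

The function $\eta$ vanishes outside a set of area $C|Q|$. For each $y$, $|\eta(y)|\le C\sqrt{d\Lambda}$ except with probability $N^{-40}$. By Fubini's theorem and Markov's inequality, with probability at least $1-N^{-20}$ this bound holds off a set of area $N^{-20}$.

Condition on the sensors in $S$. The exceptional set contributes negligibly to $\int\eta$, and it contains another sensor with probability at most $N^{-19}$. Bernstein's inequality for the sensors outside $S$ then gives

$$|\Sigma_S|\le C\sqrt{d\Lambda}\sqrt{n_j\Lambda}$$

except with probability $O(N^{-10})$. Always $|\Sigma_S|\le2N^2$. Markov's inequality, applied to the fraction of exceptional subsets $S$, shows that $|\Sigma|\le C\Lambda\sqrt{dn_j}$ except with probability $O(N^{-7})$.

Take a union bound over cells and divide (22) by $n(Q)$. Part (b) and the bound on $\zeta_Q$ give $|\xi_Q-\zeta_Q|\le C\Lambda\sqrt{d/n_j}$. Since $\Lambda\le d$, it follows that $|\xi_Q|\le C\sqrt{\delta_j\Lambda}$. □
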